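# The Cost of Complexity When There Are Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent draws $t$ observations from an unknown density and takes one of finitely many actions. Her minimax probability of error is $\exp(-\Lambda t+G_t)$, where $\Lambda$ is the Chernoff index. We show that the metric entropy of the state space determines the largest possible $G_t$, up to constant factors and $O(\log t)$. For densities of smoothness $r$ this is of order $t^{1/(1+2r)}$, and any fixed amount of curvature in a decision region is enough to incur it. The demand for information at price $\pi$ then acquires a term of order $(\log(1/\pi))^{1/(1+2r)}$.

## 1. Introduction

With finitely many states, the probability of taking a wrong action after $t$ independent signals falls like $e^{-\Lambda t}$. The index $\Lambda$ is the Chernoff (1952) information of the hardest pair of states, and Moscarini and Smith (2002) derive the demand for information from it. Cripps (2024) observes that this index takes no account of complexity. Using the results of Yang and Barron (1999), he shows that the minimax cost $C_t$ of estimating an infinite-dimensional state falls at a rate set by metric entropy.

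That comparison changes two things at once: the states become infinite-dimensional, and so do the actions. We ask what complexity costs when only the first change is made. A worker's abilities may be very hard to describe, while her manager has only to choose one of two jobs for her.

The answer joins the two measures of learning efficiency. Write the minimax probability of error as $R_t=e^{-\Lambda t+G_t}$, and call $G_t$ the *complexity premium*. We prove the following for densities that are bounded above and away from zero.

First, on every compact state space the largest premium has the order of
$$\inf_{\varepsilon>0}\{t\varepsilon^2+\log N(\varepsilon)\},$$
up to $O(\log t)$, where $N$ is the covering number. Second, for every problem of comparing one state against a set of alternatives, the premium is characterized by the entropy of the nearly hardest alternatives. Third, although convex decision regions pay no premium, a region that is curved the other way at a hardest pair pays in full. In the Hölder classes studied by Cripps, such problems satisfy
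$$\Lambda+\frac1t\log R_t\;\asymp\;C_t .\tag{1}$$
Thus the metric-entropy rate is the speed at which the error exponent converges to the Chernoff index.

The closest earlier work is on testing composite hypotheses. Brandão et al. (2020) identify the exponent for convex hypotheses on finite alphabets, and Li, Liu and Ying (2018) do so for parametric families. Mosonyi, Szilágyi and Weiner (2022) show that the hardest pair need not determine the exponent in infinite dimensions. Corrections to the exponent have been studied by Hoeffding (1965), Huang and Moulin (2014) and Vera-Sigüenza and Esposito (2026), in settings where they are polynomial factors. Ingster and Suslina (2003) and Ermakov (2011) give sharp results for detecting a signal from particular sets, such as ellipsoids, in Gaussian noise. To our knowledge, the second-order term has not previously been determined for general classes of densities, or related to their entropy.

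Several ingredients are borrowed. Covering by balls and testing between them is due to Le Cam (1986) and Birgé (1983). Our contribution there is that a ball of radius $\varepsilon$ costs only $O(\varepsilon^2)$ of the exact Chernoff exponent. The first lower bound adapts the sphere-packing argument of Shannon, Gallager and Berlekamp (1967). The second uses Ingster's second-moment method under a tilted measure, together with a recentering argument like that of Andoni and Razenshteyn (2015).

Section 2 gives finite-action versions of Cripps's two examples, and Section 3 gives the model. Section 4 contains the main results. Section 5 solves the examples, and Section 6 treats the demand for information. Proofs are in the Appendix.

## 2. Examples of Decision Problems

### 2.1 Choosing a Job for a Worker

A worker's abilities over the tasks $x\in[0,1]$ are described by a density $f$, and her manager sees a sample from $f$. A job is a density $e$ of effort over tasks. With elasticity of substitution $\sigma>1$ and $\beta=1/\sigma$, normalized output is
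$$Y(e,f)=\Big(\int e^{1-\beta}f^\beta\Big)^{1/(1-\beta)} .$$

In the *screening problem* the only job is $e\equiv1$. The worker either fits it perfectly ($f\equiv1$) or produces at most $\bar Y\in(0,1)$ in it. The manager wants to keep her only in the first case.

In the *assignment problem* $\sigma=2$ and there are two distinct, smooth, strictly positive jobs that mirror each other: $e_1(x)=e_0(1-x)$. Put $v=\sqrt{e_1}-\sqrt{e_0}$. Job 1 is better exactly when $\int v\sqrt f>0$. The manager knows that $|\int v\sqrt f|\ge\delta>0$ and wants the better job.

### 2.2 Choosing a Region to Explore

Successes occur among the alternatives $x\in[0,1]$ with density $p$. An agent sees a sample from $p$ and picks one of the sets $D_0,\dots,D_m$, receiving $\int_{D_a}p$. She knows that the best set beats each of the others by at least $\delta>0$.

## 3. The Model

Fix $M>1$ and let $\mathcal D$ be the set of densities on $[0,1]$ with values in $[M^{-1},M]$. We write $\|\cdot\|$ for the $L_2$ norm. On $\mathcal D$ it is equivalent to the Hellinger distance and to the square root of the Kullback–Leibler divergence. The state space is a compact set $\mathcal P\subset\mathcal D$.

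A *decision problem* consists of disjoint, nonempty, closed regions $\mathcal P_0,\dots,\mathcal P_m\subset\mathcal P$, with $m\ge1$. The state lies in one of them, and action $a$ is correct on $\mathcal P_a$. The decision maker (DM) sees $t$ independent draws. Her minimax probability of error, over possibly randomized rules, is
$$R_t=\inf_{\hat a}\max_a\sup_{p\in\mathcal P_a}\mathbb P_p(\hat a\ne a).$$
If the losses from wrong actions lie between two positive constants, her minimax regret is within constant factors of $R_t$.

For $p,q\in\mathcal D$ define
$$\rho_\kappa(p,q)=\int p^\kappa q^{1-\kappa},\qquad \rho(p,q)=\min_{\kappa\in[0,1]}\rho_\kappa(p,q),\qquad I(p,q)=-\log\rho(p,q).$$

**Definition 1.** The *index* $\Lambda>0$ of a problem is the minimum of $I(p,q)$ over states in different regions. A minimizer is a *closest pair*. The *complexity premium* is $G_t=\log R_t+\Lambda t$.

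Below, $c$ and $C$ are positive constants that do not depend on $t$ and may change from line to line. We write $a_t\asymp b_t$ if $cb_t\le a_t\le Cb_t$ for all large $t$. The following baseline is known in substance.

**Proposition 1.** *In every problem $G_t\ge-\frac12\log t-C$. If all the regions are convex, then $G_t\le\log m$.*

A DM who is told that the state is one of a given closest pair therefore has premium $O(\log t)$. Up to such a term, $G_t/\Lambda$ is the number of observations lost by not being told this.

## 4. The Premium and Complexity

### 4.1 Measuring Complexity

Let $N(\varepsilon,\mathcal S)$ be the least number of $L_2$ balls of radius $\varepsilon$ that cover $\mathcal S$.

**Definition 2.** $\Gamma_t(\mathcal S)=\inf_{\varepsilon>0}\{t\varepsilon^2+\log N(\varepsilon,\mathcal S)\}$.

Up to constants, $\Gamma_t(\mathcal P)/t$ is the Yang–Barron upper bound on the estimation cost $C_t$.

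Replacing a state by the center of an $\varepsilon$-ball changes $I$ by an amount of order $\varepsilon$. A direct covering argument would therefore produce $t\varepsilon$ in place of $t\varepsilon^2$. The next lemma avoids this loss by passing to convex hulls, where the first-order changes average to zero.

**Lemma 1.** *Let $A,B\subset\mathcal D$ be nonempty sets, each contained in a ball of radius $\varepsilon$, with $I\ge\Lambda$ on $A\times B$. There is a test between $A$ and $B$ that errs with probability at most $e^{-t(\Lambda-C\varepsilon^2)}$ in every state of $A\cup B$. Here $C$ depends only on $M$. If $A$ and $B$ are convex, of any size, the bound is $e^{-t\Lambda}$.*

### 4.2 An Upper Bound on the Premium

**Proposition 2.** *In every problem $G_t\le\log m+C\,\Gamma_t(\mathcal P)$, where $C$ depends only on $M$.*

Compactness gives $\Gamma_t(\mathcal P)=o(t)$, so the error exponent is always $\Lambda$.

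### 4.3 Two Lower Bounds on the Premium

A *benchmark problem* has two actions and $\mathcal P_0=\{q\}$. For $u\ge0$, let
$$\mathcal S_u=\{p\in\mathcal P_1: I(p,q)\le\Lambda+u\}.$$
Each alternative is confused with $q$ on samples that look as if they came from a density between the two. Separated alternatives are confused with $q$ on different samples, so their contributions to the error add. The result is a two-sided bound.

**Proposition 3.** *In a benchmark problem with $\Lambda\ge\Lambda_0>0$, for all $t\ge2$,*
$$\sup_{u\ge0}\{c\,\Gamma_t(\mathcal S_u)-tu\}-C\log t\;\le\;G_t\;\le\;\sup_{u\ge0}\{C\,\Gamma_t(\mathcal S_u)-tu\}+C\log t .$$
*The constants depend only on $M$ and $\Lambda_0$.*

This lower bound is useful when $\mathcal P_1$ wraps closely around $q$. Our second bound needs much less.

**Definition 3.** Let $(q,p)\in\mathcal P_0\times\mathcal P_1$ be a closest pair, and let $K=-K$ be a convex subset of $L_2$. The region $\mathcal P_1$ is *curved along $K$* if there are $b>0$ and a bounded linear functional $\ell$ such that
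$$(1-s)(p+\xi)+sq\in\mathcal P_1\quad\text{whenever}\quad \xi\in K,\ \ s\in[0,1],\ \ s\le b\|\xi\|^2+\ell(\xi).$$

In a curved region, nature can move the state towards $q$ by an amount of order $\varepsilon^2$, provided it also perturbs the state sideways by $\varepsilon$. If there are enough nearly orthogonal perturbations, a random one is hard to detect. The DM then effectively faces a pair that is closer than the closest pair.

**Proposition 4.** *If $\mathcal P_1$ is curved along $K$ and $\log N(\varepsilon,K)\asymp\varepsilon^{-1/r}$ as $\varepsilon\to0$, then $G_t\ge c\,t^{1/(1+2r)}$ for all large $t$.*

The size of $b$ affects only the constant.

### 4.4 Combining the Bounds

The upper bound is attained on every state space, with no regularity condition on its entropy.

**Proposition 5.** *Suppose $\mathcal P$ has at least two elements.*

*(a) There are $\Lambda_0,c,C>0$ such that for each $t\ge2$ some two-action problem with index at least $\Lambda_0$ satisfies*
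$$c\,\Gamma_t(\mathcal P)-C\log t\;\le\;G_t\;\le\;C\,\Gamma_t(\mathcal P).\tag{2}$$

*(b) Suppose $\mathcal P$ is convex. Take any $q\in\mathcal P$ and any $\Lambda$ with $0<\Lambda<\max_{p\in\mathcal P}I(p,q)$. The single problem $\mathcal P_0=\{q\}$, $\mathcal P_1=\{p\in\mathcal P:I(p,q)\ge\Lambda\}$ satisfies (2), with suitable constants, for all $t\ge2$.*

Now fix an integer $n\ge0$, $\alpha\in(0,1]$ and $\lambda>0$, and put $r=n+\alpha$. The Hölder class $\mathcal P^r$ consists of the $p\in\mathcal D$ whose derivatives of orders $1,\dots,n$ are bounded by $\lambda$ and for which
$$|p^{(n)}(x)-p^{(n)}(x')|\le\lambda|x-x'|^\alpha .$$
A density is *interior* if it meets these conditions with some smaller $M$ and $\lambda$.

This class is compact and convex, with entropy of order $\varepsilon^{-1/r}$ (Kolmogorov and Tikhomirov 1959). Its minimax squared Hellinger risk is $C_t\asymp t^{-2r/(1+2r)}$ (Cripps 2024, Proposition 4). Hence $\Gamma_t(\mathcal P^r)\asymp t^{1/(1+2r)}\asymp tC_t$.

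**Proposition 6.** *Every problem on $\mathcal P^r$ has $G_t\le Ct^{1/(1+2r)}$. The problems of Proposition 5(b) have $G_t\asymp t^{1/(1+2r)}$, which is (1). So does every problem with the following two properties.*

*(i) $\mathcal P_1=\{f\in\mathcal P^r:\int F(x,f(x))\,dx\ge\delta\}$ for some $\delta\in\mathbb R$ and some $F(x,u)$ that is twice continuously differentiable on $[0,1]\times[M^{-1},M]$.*

*(ii) Some closest pair $(q,p)\in\mathcal P_0\times\mathcal P_1$ has $p$ interior and $F_{uu}(x,p(x))>0$ for at least one $x$.*

## 5. Complexity and Finite Decisions

### 5.1 Choosing a Job for a Worker

Output is nonlinear in ability, and this supplies the curvature.

**Proposition 7.** *Let the state space be $\mathcal P^r$.*

*(a) For every $\sigma>1$ and $\bar Y\in(0,1)$, and all large enough $M$ and $\lambda$, the screening problem has $\Lambda=-(1-\beta)\log\bar Y$.*

*(b) For all small enough $\delta$, the assignment problem has $\Lambda=-\log(1-2\delta^2/\|v\|^2)$.*

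*In both cases $G_t\asymp t^{1/(1+2r)}$.*

Neither index depends on $r$. The premium is therefore the leading effect of the worker's complexity. For Lipschitz abilities the manager loses on the order of $t^{1/3}$ observations. For classes rough enough to contain Brownian paths ($r<1/2$), she loses more than $t^{1/2}$.

Part (b) cannot be read off a Gaussian approximation. For $r>1/2$, sampling is asymptotically equivalent to observing $\sqrt f$ in white noise (Nussbaum 1996). In that experiment $\int v\sqrt f$ is linear in the signal, so a linear test attains the Chernoff bound and there is no premium.

### 5.2 Choosing a Region to Explore

The explorer's payoffs are linear in $p$, so her regions in $\mathcal P^r$ are convex. Proposition 1 gives $G_t\le\log m$ for every $r$. With a finite menu, complexity costs the explorer essentially nothing, while it costs the manager a power of the sample size.

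## 6. Extensions and Further Issues

Suppose each observation costs $\pi$, and let $t(\pi)$ minimize $R_t+\pi t$. With finitely many states, Moscarini and Smith (2002) find that demand differs from $\Lambda^{-1}\log(1/\pi)$ by a negative term of order $\log\log(1/\pi)$. Complexity changes both the sign and the order of this term.

**Proposition 8.** *If $G_t\asymp t^{1/(1+2r)}$, then as $\pi\to0$,*
$$t(\pi)-\frac{\log(1/\pi)}{\Lambda}\;\asymp\;\big(\log(1/\pi)\big)^{1/(1+2r)}.$$

A Bayesian can pay the same premium. Each of our lower bounds is a bound on the Bayes error under a finitely supported prior $\mu_t$. Mixing these priors with weights proportional to $t^{-2}$ changes the bound on the log error by $O(\log t)$. So wherever Propositions 6 and 7 give $G_t\asymp t^{1/(1+2r)}$, the same order, and hence Proposition 8, holds under a single fixed prior.

Our results identify orders and not constants. In parametric models $\Gamma_t=O(\log t)$, and they give only $G_t=O(\log t)$. We also leave open the premium of an individual problem that is not convex, not curved and not a benchmark problem.

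## 7. Conclusion

When actions are finite, the Chernoff index gives the first term in the logarithm of the error probability. Metric entropy gives the worst-case size of the second, and the shape of the decision regions governs whether that cost is paid.

## A. Appendix

### A.1 Preliminaries

On $\mathcal D\times\mathcal D$ the function $I$ is continuous and at most $\log M$. It is at least $1-\rho_{1/2}$, and by Jensen's inequality it is at most the Kullback–Leibler divergence. Hence
$$\|p-q\|^2/(8M)\le I(p,q)\le M\|p-q\|^2.\tag{A.1}$$

Suppose $I(p,q)\ge\Lambda_0>0$, and let $\kappa$ attain $\rho=\rho(p,q)$. The function $\log\rho_\kappa$ vanishes at $0$ and $1$, and its slope is at most $2\log M$ in absolute value. So $\kappa\in[\kappa_0,1-\kappa_0]$, where $\kappa_0=\Lambda_0/(2\log M)$.

The *tilted density* $\tilde p=p^\kappa q^{1-\kappa}/\rho$ takes values in $[M^{-1},M^2]$. Under $\tilde p$, the variable $\log(p/q)$ has mean zero, by the first-order condition for $\kappa$. Its variance is at least $M^{-3}\|p-q\|^2\ge M^{-4}\Lambda_0$.

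Write $p^t$ for the density of the sample and $T=\sum_{j\le t}\log(p/q)(X_j)$. Then
$$q^t=\rho^te^{-\kappa T}\tilde p^{\,t},\qquad p^t=\rho^te^{(1-\kappa)T}\tilde p^{\,t}.\tag{A.2}$$

Let $q$ lie in one region and $p_1,\dots,p_k$ in another. The prior with mass $1/2$ on $q$ and $1/(2k)$ on each $p_i$ shows that
$$R_t\ge\frac12\int\min\Big\{q^t,\ \frac1k\sum_ip_i^t\Big\}.\tag{A.3}$$

We also need a standard local estimate.

**Lemma 2.** *Let $T$ be a sum of $t$ iid variables that are bounded in absolute value by $B$, with mean $\mu$ and variance at least $v_0>0$. There are $w,c_0,C>0$, depending only on $B$ and $v_0$, such that for $|y-t\mu|\le c_0t$,*
$$\mathbb P(|T-y|\le w)\ge C^{-1}t^{-1/2}e^{-C(y-t\mu)^2/t}.$$

*Proof.* Center the variables, so that $\mu=0$. Their cumulant generating function $\psi$ is nonnegative, and $\psi''\ge v_0/2$ on an interval $[-\tau_0,\tau_0]$ that depends only on $B$ and $v_0$. Put $c_0=\tau_0v_0/2$. There is a $\tau$ with $\psi'(\tau)=y/t$ and $|\tau|\le2|y|/(v_0t)$.

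Under the law tilted by $e^{\tau T}$, the sum has mean $y$. By the Berry–Esseen theorem, the event has tilted probability at least $t^{-1/2}$ if $w$ is a large constant and $t\ge t_0$. Enlarging $w$ covers $t<t_0$. On the event, the original law has density $e^{-\tau T+t\psi(\tau)}\ge e^{-|\tau|(|y|+w)}$ relative to the tilted one. ∎

### A.2 Proof of Lemma 1

We first bound $\rho$ on the convex hulls. Take $\bar p\in\operatorname{conv}A$ and $\bar q\in\operatorname{conv}B$. Put $\Delta=\|\bar p-\bar q\|$ and $u=\bar p/\bar q$, and let $\bar\kappa$ attain $\rho(\bar p,\bar q)$. The second derivative of $\rho_\kappa(\bar p,\bar q)$ in $\kappa$ is at least $M^{-3}\Delta^2$, so
$$\rho_\kappa(\bar p,\bar q)\ge\rho(\bar p,\bar q)+c\Delta^2(\kappa-\bar\kappa)^2 .$$

For $p\in A$ and $q\in B$, the differences $p-\bar p$ and $q-\bar q$ integrate to zero and have norm at most $2\varepsilon$. Taylor's theorem gives $\rho_\kappa(p,q)\ge\rho_\kappa(\bar p,\bar q)+\ell_\kappa-C\varepsilon^2$, where
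$$\ell_\kappa=\int\kappa(u^{\kappa-1}-1)(p-\bar p)+\int(1-\kappa)(u^\kappa-1)(q-\bar q).$$
The $\kappa$-derivatives of the two coefficients are bounded by $C|u-1|$. Hence $|\ell_\kappa-\ell_{\bar\kappa}|\le C\varepsilon\Delta|\kappa-\bar\kappa|$. Completing the square in $\Delta|\kappa-\bar\kappa|$ and minimizing over $\kappa$, we get
$$e^{-\Lambda}\ge\rho(p,q)\ge\rho(\bar p,\bar q)+\ell_{\bar\kappa}-C\varepsilon^2 .$$
Average over $p$ and $q$ with the weights that represent $\bar p$ and $\bar q$. The term $\ell_{\bar\kappa}$ averages to zero. Since $e^{-\Lambda}\ge1/M$, it follows that $\rho(\bar p,\bar q)\le e^{-\Lambda+C\varepsilon^2}$.

The supremum $\rho^*$ of $\rho$ over the closed convex hulls obeys the same bound. If $A$ and $B$ are convex, then directly $\rho^*\le e^{-\Lambda}$. It remains to find a test whose errors are at most $(\rho^*)^t$, and we may assume $\rho^*<1$.

The closed hulls are weakly compact. The function $\rho_\kappa(p,q)$ is convex and continuous in $\kappa$. It is concave and norm-continuous in $(p,q)$, hence weakly upper semicontinuous. Sion's minimax theorem gives a saddle point $(\kappa,p_*,q_*)$ with value $\rho^*$, and necessarily $0<\kappa<1$. The first-order conditions in $p$ and $q$ are
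$$\int p\,(q_*/p_*)^{1-\kappa}\le\rho^*\quad(p\in A),\qquad\int q\,(p_*/q_*)^{\kappa}\le\rho^*\quad(q\in B).$$
Choose $A$ when $p_*^t\ge q_*^t$. By Markov's inequality each error is at most $(\rho^*)^t$. ∎

### A.3 Proofs of Propositions 1 and 2

Apply (A.2) and (A.3) to a closest pair, and restrict the integral to $\{|T|\le w\}$. Lemma 2 gives $R_t\ge c\,t^{-1/2}e^{-\Lambda t}$.

For Proposition 2, intersect each region with the balls of a minimal $\varepsilon$-cover of $\mathcal P$. Run the test of Lemma 1 between every two nonempty pieces from different regions. If some piece wins all its tests, take its action. This is unambiguous, because pieces from different regions cannot both do so. A piece that contains the true state takes part in at most $mN(\varepsilon,\mathcal P)$ tests, so
$$R_t\le mN(\varepsilon,\mathcal P)\,e^{-\Lambda t+Ct\varepsilon^2}.$$
Now optimize over $\varepsilon$. If the regions are convex, use the regions themselves as pieces to get $R_t\le me^{-\Lambda t}$. ∎

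### A.4 Proof of Proposition 3

*Upper bound.* Cover $\mathcal P_1$ by at most $1+t\log M$ slices
$$\mathcal T_j=\{p\in\mathcal P_1:(j-1)/t\le I(p,q)-\Lambda\le j/t\}.$$
For each nonempty slice, apply Proposition 2 to the state space $\mathcal T_j\cup\{q\}$. This gives a test of $q$ against $\mathcal T_j$ with errors at most $C\exp\{-\Lambda t-j+C\Gamma_t(\mathcal S_{j/t})\}$. Take action $0$ exactly when $q$ wins every test, and use the union bound.

*Lower bound.* Fix $u$ and put $\Gamma=\Gamma_t(\mathcal S_u)$. One ball of radius $\sqrt M$ covers $\mathcal D$, so $\Gamma\le Mt$. The constant in Proposition 1 depends only on $M$ and $\Lambda_0$. We may therefore assume $\Gamma\ge C_1\log t$, where $C_1$ is a large constant chosen last.

Let $\varepsilon^2=\Gamma/(2t)$. By Definition 2, $\log N(\varepsilon,\mathcal S_u)\ge\Gamma/2$. So $\mathcal S_u$ contains at least $e^{\Gamma/2}$ points $p_i$ at mutual distance at least $\varepsilon$. Let $\kappa_i,\rho_i,\tilde p_i,T_i$ be the objects of Section A.1 for the pair $(p_i,q)$. Sort the pairs $(\kappa_i,\rho_i)$ into $t^2$ squares of side $1/t$, and keep the fullest square. At least $e^{\Gamma/4}$ points remain.

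We have $p_i=q\,(\rho_i\tilde p_i/q)^{1/\kappa_i}$. This expression is Lipschitz in $(\kappa_i,\rho_i,\tilde p_i(x))$ on the ranges given in Section A.1. Thus for $i\ne j$,
$$\varepsilon\le\|p_i-p_j\|\le C(\|\tilde p_i-\tilde p_j\|+1/t).$$
For large $C_1$ this gives $\|\tilde p_i-\tilde p_j\|\ge\varepsilon/(2C)$. Hence $\int(\tilde p_i^{\,t}\tilde p_j^{\,t})^{1/2}\le e^{-c_1\Gamma}$, with $c_1$ independent of $C_1$.

Put $y=c_2\Gamma$, where $c_2\le\min\{1/4,c_1/3\}$, and keep $k=\lceil e^y\rceil$ of the points. Let $\tilde{\mathbb P}_i$ have density $\tilde p_i^{\,t}$. Partition the sample space into sets $B_i$ on which $\tilde p_i^{\,t}$ is the largest of these $k$ densities. Then
$$\tilde{\mathbb P}_i(B_i^c)\le(k-1)e^{-c_1\Gamma}\le e^{y-c_1\Gamma}.$$

Let $W_i=\{|T_i-y|\le w\}$. Since $y/t\le c_2M$, Lemma 2 shows that for small $c_2$,
$$\tilde{\mathbb P}_i(W_i)\ge c\,t^{-1/2}e^{-\kappa_0y/2}.$$
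The ratio of the first bound to the second is at most $C\sqrt t\,e^{-c_1\Gamma/3}$, which is below $1/2$ for large $C_1$. So $\tilde{\mathbb P}_i(B_i\cap W_i)\ge c\,t^{-1/2}e^{-\kappa_0y/2}$.

On $W_i$, (A.2) and $k\le2e^y$ give
$$\min\{q^t,\,p_i^t/k\}\ge\tfrac12e^{-w}\rho_i^te^{-\kappa_iy}\,\tilde p_i^{\,t}\ge c\,e^{-(\Lambda+u)t-(1-\kappa_0)y}\,\tilde p_i^{\,t}.$$
In (A.3), sum over the $k\ge e^y$ disjoint sets $B_i\cap W_i$. This yields
$$R_t\ge c\,t^{-1/2}\exp\{-(\Lambda+u)t+\kappa_0c_2\Gamma/2\}.\qquad∎$$

### A.5 Proof of Proposition 4

The first step is to find many nearly orthogonal directions.

**Lemma 3.** *Let $H$ be a finite subset of a ball of radius $\varepsilon$ in a Hilbert space, and let $\eta\in(0,1)$. There are $z\in\operatorname{conv}H$ and distinct $x_1,\dots,x_k\in H$ such that $\log(k+1)\ge\frac{\eta^2}{2}\log|H|$ and*
$$\|x_i-z\|\le\varepsilon,\qquad\langle x_i-z,x_j-z\rangle\le\eta\varepsilon^2\quad(i\ne j).\tag{A.4}$$

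*Proof.* Let $k$ be the largest size of a family that satisfies (A.4) for some $z\in\operatorname{conv}H$. Let $h_j$ be the largest size of a subset of $H$ that lies in a ball of some radius $R\le\varepsilon$ with $R^2<j\eta^2\varepsilon^2$. Set $h_0=0$.

Take such a subset $A$. Projecting the center $z$ of the ball onto $\operatorname{conv}A$ does not increase its distance to any point of $A$, so we may assume $z\in\operatorname{conv}A$. Choose a maximal family in $A$ that satisfies (A.4) for this $z$. Every other $x\in A$ has $\langle x-z,x_i-z\rangle>\eta\varepsilon^2$ for some $i$, and then
$$\|x-z-\eta(x_i-z)\|^2\le R^2-\eta^2\varepsilon^2 .$$
Hence $h_j\le k(1+h_{j-1})$, and so $1+h_j\le(k+1)^j$. Take $j=\lfloor\eta^{-2}\rfloor+1\le2\eta^{-2}$, for which $h_j=|H|$. ∎

Let $\kappa,\rho,\tilde p,T$ belong to the closest pair, and let $\tilde E$ denote expectation under sampling from $\tilde p$. We use the inner product $\langle\xi,\zeta\rangle_*=\int\xi\zeta\,\tilde p/p^2$, whose norm is equivalent to $\|\cdot\|$. We will fix $\eta\in(0,1)$ at the end. Define $\varepsilon$ by
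$$2t\varepsilon^2=\tfrac14\eta^2\varepsilon^{-1/r}.$$
Then $\varepsilon\to0$ and $t\varepsilon^2\asymp t^{1/(1+2r)}$. All statements below are for large $t$.

*Step 1: the perturbations.* By the entropy assumption, there is a fixed $\theta\in(0,1)$ such that, in the new norm, the entropy of $K$ at radius $\theta\varepsilon$ exceeds its entropy at radius $\varepsilon$ by at least $2\varepsilon^{-1/r}$. So some $\varepsilon$-ball contains a $\theta\varepsilon$-separated subset of $K$ with at least $\exp(2\varepsilon^{-1/r})$ points.

Consider the three bounded linear functionals
$$\ell(\xi),\qquad\tilde E[\xi/p],\qquad\tilde E[(\xi/p)\log(p/q)].\tag{A.5}$$
Sorting the points into $O(\varepsilon^{-6})$ cells gives a subset $H$ with $\log|H|\ge\varepsilon^{-1/r}$ on which each functional varies by at most $\varepsilon^3$.

Apply Lemma 3 to $H$. At most one $x_i$ is at distance less than $\theta\varepsilon/2$ from $z$, and we discard it. The remaining vectors $\xi_i=(x_i-z)/2$, $i=1,\dots,k$, belong to $K$ and satisfy
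$$\log k\ge2t\varepsilon^2,\qquad\theta\varepsilon/4\le\|\xi_i\|_*\le\varepsilon,\qquad\langle\xi_i,\xi_j\rangle_*\le\eta\varepsilon^2\quad(i\ne j).$$
Each functional in (A.5) is at most $\varepsilon^3$ in absolute value at each $\xi_i$.

*Step 2: the states.* By Definition 3, there is $b'>0$, independent of $\eta$, such that with $s=b'\varepsilon^2$,
$$p_i=(1-s)(p+\xi_i)+sq\in\mathcal P_1 .$$
Write $p_i/p=1+g_i$, so that $g_i=(1-s)\xi_i/p+s(q/p-1)$. Then
$$Z_i:=\tilde E[1+g_i]=1+a\varepsilon^2+O(\varepsilon^3),\qquad a=b'\big(\tilde E[q/p]-1\big).$$
The constant $a$ does not depend on $\eta$. It is positive by Jensen's inequality, because $\log(q/p)$ is nonconstant and has mean zero under $\tilde p$. With $y=at\varepsilon^2/2$ we have $Z_i^t\ge e^y$.

Define the densities $\tilde p_i=\tilde p(1+g_i)/Z_i$. Let $Q$ be the law with density $k^{-1}\sum_i\tilde p_i^{\,t}$, and let $L$ be its likelihood ratio against $\tilde p^{\,t}$. Then
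$$k^{-1}\textstyle\sum_ip_i^t\ge e^yL\,p^t.\tag{A.6}$$

*Step 3: two estimates.* The functions $g_i-\tilde Eg_i$ and $\xi_i/p$ differ by $O(\varepsilon^2)$ in $L_2(\tilde p)$. Therefore
$$\int\frac{\tilde p_i\tilde p_j}{\tilde p}=1+\frac{\operatorname{Cov}_{\tilde p}(g_i,g_j)}{Z_iZ_j}=1+\langle\xi_i,\xi_j\rangle_*+O(\varepsilon^3).$$
Taking $t$-th powers and averaging over $i$ and $j$ gives
$$\tilde EL^2\le e^{2\eta t\varepsilon^2}+k^{-1}e^{2t\varepsilon^2}\le2e^{2\eta t\varepsilon^2}.$$

Under each $\tilde p_i$, the variable $\log(p/q)$ has mean $O(\varepsilon^2)$, by the bound on the third functional in (A.5). Its variance is bounded away from zero. For $W=\{|T+y|\le w\}$, Lemma 2 gives
$$Q(W)\ge c\,t^{-1/2}e^{-Ct\varepsilon^4}.$$

*Step 4: the error.* By (A.2), both $q^t$ and $e^yp^t$ are at least $\rho^te^{\kappa y-w}\tilde p^{\,t}$ on $W$. So (A.3) and (A.6) give
$$R_t\ge\tfrac12e^{-\Lambda t+\kappa y-w}\,\tilde E[\min(1,L)\mathbf 1_W].$$
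Since $L^2=\min(1,L)\cdot L\max(1,L)$, the Cauchy–Schwarz inequality gives
$$Q(W)^2\le\tilde E[\min(1,L)\mathbf 1_W]\,(1+\tilde EL^2).$$
Together with Step 3, this yields
$$G_t\ge(\kappa a/2-2\eta-C\varepsilon^2)\,t\varepsilon^2-\log t-C .$$
Choose $\eta=\min\{\kappa a/8,1/2\}$. ∎

### A.6 Proof of Proposition 5

The upper bounds are Proposition 2.

(a) Fix distinct $q_1,q_2\in\mathcal P$ and put $\Lambda_0=\|q_1-q_2\|^2/(32M)$. By (A.1), each $p\in\mathcal P$ has $I(p,q_i)\ge\Lambda_0$ for some $i$. So $\mathcal P$ is covered by $J=O(t)$ nonempty sets of the form
$$\mathcal T=\{p\in\mathcal P:(j-1)/t\le I(p,q_i)-\Lambda_0\le j/t\},\qquad j\ge1.$$
Take a nearly optimal cover of each set in Definition 2, and enlarge all the radii to the largest one. This shows that
$$\Gamma_t(\mathcal P)\le2\max_{\mathcal T}\Gamma_t(\mathcal T)+\log J.$$
For a maximizing $\mathcal T$, apply Proposition 3 with $u=1/t$ to the problem $(\{q_i\},\mathcal T)$.

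(b) Take $p^*\in\mathcal P$ with $I(p^*,q)>\Lambda$. For a small $\eta>0$, the set $(1-\eta)p^*+\eta\mathcal P$ lies in $\mathcal P_1$. The segment from $q$ to any point $p$ of this set contains a point $p'$ with $I(p',q)=\Lambda$. So the index is $\Lambda$ and $p'\in\mathcal S_0$. By (A.1), $p=q+\tau(p'-q)$ with $1\le\tau\le C$.

Covering $\mathcal S_0$ and discretizing $\tau$ gives
$$N(C\varepsilon,\mathcal P)\le(1+C/\varepsilon)\,N(\varepsilon,\mathcal S_0).$$
Restricting to $\varepsilon\ge t^{-1/2}$ raises the infimum in Definition 2 by at most $1$. Hence $\Gamma_t(\mathcal P)\le C\,\Gamma_t(\mathcal S_0)+C\log t$. Apply Proposition 3 with $u=0$. ∎

### A.7 Proof of Proposition 6

The first two claims follow from Propositions 2 and 5. For the last, write $V(f)=\int F(x,f(x))\,dx$. Choose an interval $J$ and $b_0,\delta_0>0$ such that $F_{uu}(x,u)\ge2b_0$ whenever $x\in J$ and $|u-p(x)|\le\delta_0$.

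Let $K$ consist of the functions $\xi$ that are supported in $J$, integrate to zero, have derivatives of orders $0,\dots,n$ bounded by $\delta_0$, and have $\xi^{(n)}$ $\alpha$-Hölder with constant $\delta_0$. This set is convex and symmetric. Since $p$ is interior, $p+K\subset\mathcal P^r$ for small $\delta_0$, so $\log N(\varepsilon,K)\le C\varepsilon^{-1/r}$.

For the reverse inequality, place $k$ disjoint rescaled copies of a smooth mean-zero bump in $J$, with height $ck^{-r}$ and arbitrary signs. The Varshamov–Gilbert bound supplies $e^{ck}$ such elements of $K$ at mutual distance at least $ck^{-r}$.

For $\xi\in K$, Taylor's theorem gives
$$V(p+\xi)\ge\delta+\ell_0(\xi)+b_0\|\xi\|^2,\qquad\ell_0(\xi)=\int F_u(x,p(x))\,\xi(x)\,dx .$$
The density $(1-s)(p+\xi)+sq$ lies in $\mathcal P^r$, and its value of $V$ is at least $V(p+\xi)-Bs$ for a constant $B>0$. So Definition 3 holds with $b=b_0/B$ and $\ell=\ell_0/B$. Apply Proposition 4. ∎

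### A.8 Proof of Proposition 7

In each case it is enough to find an interior closest pair. Proposition 6 then applies, with $F=-u^\beta$ in (a) and $F=v(x)\sqrt u$ in (b). In the latter, $F_{uu}>0$ wherever $v<0$.

(a) Put $h=\bar Y^{1-\beta}$. Every $f\in\mathcal P_1$ has $\rho(f,1)\le\int f^\beta\le h$. By convexity in $\kappa$, we have $\rho(f,1)=h$ if
$$\int f^\beta=h,\qquad\int f^\beta\log f=0.\tag{A.7}$$
We construct a smooth, strictly positive density that satisfies (A.7). It is interior once $M$ and $\lambda$ are large.

Take a smooth density $\phi\le2$ supported in $(0,1)$. If $\phi$ is close enough to uniform in $L_1$, then $A=\int\phi^\beta>h$, and $s_1=(h/A)^{1/(1-\beta)}$ satisfies $\int\phi^\beta\log(\phi/s_1)>0$. For $0<s\le s_1$, put $\phi_s(x)=\phi(x/s)/s$, so that $\int\phi_s^\beta=s^{1-\beta}A\le h$.

The map $\omega\mapsto\int(1-\omega+\omega\phi_s)^\beta$ decreases strictly from $1$. It equals $h$ at a unique $\omega(s)\in(0,1]$, which is continuous in $s$ and equals $1$ only at $s_1$. Let $f_s=1-\omega(s)+\omega(s)\phi_s$.

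The integral $\int f_s^\beta\log f_s$ is continuous in $s$ and positive at $s_1$. As $s\to0$, the interval $[0,s]$ contributes $o(1)$ to both integrals in (A.7). Hence $(1-\omega(s))^\beta\to h$, and the second integral tends to $\beta^{-1}h\log h<0$. It therefore vanishes at some $s<s_1$, and this $f_s$ is the required density.

(b) Put $\gamma=\delta/\|v\|$. For $f_1\in\mathcal P_1$ and $f_0\in\mathcal P_0$, the Cauchy–Schwarz inequality gives $\|\sqrt{f_1}-\sqrt{f_0}\|\ge2\gamma$. So $\rho(f_1,f_0)\le\rho_{1/2}(f_1,f_0)\le1-2\gamma^2$. Define
$$\sqrt p=\sqrt{1-\gamma^2}+\gamma v/\|v\|,\qquad\sqrt q=\sqrt{1-\gamma^2}-\gamma v/\|v\| .$$
Since $v(1-x)=-v(x)$, we have $\int v=0$. For small $\delta$, then, $p$ and $q$ are interior densities with $\int v\sqrt p=\delta$ and $\int v\sqrt q=-\delta$.

Also $q(x)=p(1-x)$, so $\rho_\kappa(p,q)=\rho_{1-\kappa}(p,q)$. The minimum is therefore at $\kappa=1/2$, where it equals $1-2\gamma^2$. ∎

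### A.9 Proof of Proposition 8

Put $z=\log(1/\pi)$ and $\gamma=1/(1+2r)$, and let $t_+=\lceil z/\Lambda+Az^\gamma\rceil$. If $A$ is a large constant, then $R_{t_+}\le\pi$ for all large $z$. An optimal $t=t(\pi)$ therefore satisfies $R_t+\pi t\le\pi(1+t_+)$. This gives
$$t\le1+t_+\qquad\text{and}\qquad\Lambda t\ge z+G_t-\log(1+t_+).$$
The first inequality is the upper bound.

Since $R_{t(\pi)}\to0$, Proposition 1 forces $t(\pi)\to\infty$, so eventually $G_t\ge ct^\gamma>0$. The second inequality first gives $t\ge z/(2\Lambda)$. Applied again, it gives $\Lambda t\ge z+cz^\gamma$. ∎
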